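# When is Tikhonov regularization unavoidable? Self-regularization of projection methods and cotype 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare discretized Tikhonov regularization with self-regularization, that is, plain least squares on a freely chosen trial space. The solution lies in a Hilbert ball, the observations carry Gaussian white noise, and the error is measured in an infinite-dimensional Banach space $Y$. Over all such problems with $n$ observations, the largest factor that self-regularization can lose is, up to absolute constants, the square root of the $n$-vector Gaussian cotype 2 constant of $Y$. It is of order $n^{1/4-1/(2p)}$ in $L_p$, $2<p<\infty$, and $(n/\log n)^{1/4}$ in $C[0,1]$.

We then fix the equation. Under compactness, density and norming assumptions, self-regularization attains the order of accuracy of Tikhonov regularization on every design if and only if $Y$ has cotype 2. For Abel's equation with the error in $L_p$, $1<p<\infty$, this means $p\le2$.

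## 1. Introduction and statement of the main problem

Mathé and Pereverzev [7] treat ill-posed problems whose design is given in advance. They give sufficient conditions under which Tikhonov regularization and self-regularization are order optimal. For self-regularization these include a Bernstein inequality for the design, and they expect some other regularization to be needed when the conditions fail. But the failure of a sufficient condition does not exclude a better trial space. We therefore ask:

*Is there a design on which no trial space makes self-regularization as accurate as Tikhonov regularization?*

This raises two issues. The first is the size of the possible loss with $n$ observations. The second is whether the loss occurs for a prescribed equation.

All spaces are real. Let $Y$ be a Banach space with norm $\|\cdot\|$, and let $H\ne\{0\}$ be a Hilbert space with continuous embedding $J:H\to Y$. Let $A:Y\to X$ be a bounded operator into a Hilbert space. A *design* is an orthonormal system $\varphi_1,\dots,\varphi_n$ in $X$. Its *observation operator* is $Tx=(\langle Ax,\varphi_i\rangle)_{i\le n}$. We observe
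$$z=Tx+\delta\xi,\qquad \xi\sim N(0,I_n),$$
and a method $u:\mathbb R^n\to Y$ has error
$$e(u)=\sup_{\|x\|_H\le1}\big(\mathbf E\|x-u(z)\|^2\big)^{1/2}.$$

The schemes to be compared are (6.5) and (5.1) of [7], the latter with the a priori norm as penalty. We write $|\cdot|$ for the Euclidean norm.

- *Self-regularization* minimizes $|Tx-z|$ over a finite-dimensional trial space $V\subset Y$ on which $T$ is injective. Taking minimal norm solutions in a larger space amounts to reducing $V$.
- *Tikhonov regularization* minimizes $|Tx-z|^2+\alpha\|x\|_H^2$ over a finite-dimensional $V\subset H$, where $\alpha>0$.

Let $e^{ls}(\delta)$ and $e^{tik}(\delta)$ be the infima of the errors over all $V$, and over all $V$ and $\alpha$, respectively. If the design is an infinite orthonormal system, we also minimize over the length $n$ of the initial segment used. The first issue concerns
$$\kappa_n(Y):=\sup\ e^{ls}(\delta)/e^{tik}(\delta),$$
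where the supremum runs over all $H,X,A,\delta$ and all designs with at most $n$ elements.

Regularization by projection goes back to Natterer [9] and Vainikko and Hämarik [13]. Later work covers variable Hilbert scales [8], Banach spaces [4] and random design [5]. These papers prove error bounds under assumptions on the discretization. Seidman [10] showed that least squares can diverge for a particular choice of trial spaces.

Direct comparisons with other methods are known when the error norm is Hilbertian and diagonal in a singular basis. Truncated series estimators are then minimax up to a constant (Donoho, Liu and MacGibbon [2]). In the prediction norm, least squares on principal components has at most four times the squared risk of ridge regression (Dhillon et al. [1]). For arbitrary observation operators and a class of norms that includes $\ell_p$, $1\le p\le2$, Juditsky and Nemirovski [6] construct linear methods that are minimax up to a logarithm. These methods need not be least squares methods. We know of no earlier result that separates Tikhonov regularization from all trial spaces, or that relates this comparison to cotype.

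Sections 3 and 4 determine the order of $\kappa_n(Y)$ for every infinite-dimensional $Y$. Section 5 treats a fixed equation, and Section 6 specializes to Abel's equation.

## 2. Linear methods and cotype constants

For a linear method $G:\mathbb R^n\to Y$ put
$$\beta(G)=\|J-GTJ\|_{H\to Y},\qquad \ell(G)=(\mathbf E\|G\xi\|^2)^{1/2}.$$
Then
$$\max\{\beta(G),\delta\ell(G)\}\le e(G)\le\beta(G)+\delta\ell(G).\tag{2.1}$$
We use the standard inequalities $\|G\|\le\ell(G)$ and $\ell(GR)\le\ell(G)\|R\|$, see [12]. The Hilbert–Schmidt and trace norms are denoted by $\|\cdot\|_{HS}$ and $\|\cdot\|_{tr}$.

If $G$ is the least squares method on $V$, then $TG$ is the orthogonal projection onto $TV$.

Let $C_{2,n}(Y)$ be the least constant such that
$$\Big(\sum_{i\le n}\|y_i\|^2\Big)^{1/2}\le C_{2,n}(Y)\Big(\mathbf E\Big\|\sum_{i\le n}\xi_iy_i\Big\|^2\Big)^{1/2}\qquad(y_i\in Y).$$
The space has *cotype 2* if $C_2(Y):=\sup_nC_{2,n}(Y)<\infty$. This holds for $L_p$, $1\le p\le2$, whereas for $n\ge2$
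$$C_{2,n}(L_p)\asymp_p n^{1/2-1/p}\quad(2<p<\infty),\qquad C_{2,n}(C[0,1])\asymp(n/\log n)^{1/2}.\tag{2.2}$$
Disjointly supported functions of equal norm give both lower bounds. The first upper bound follows from cotype $p$ and Hölder's inequality. For the second, order the $y_i$ by decreasing norm and use
$$\mathbf E\Big\|\sum\xi_iy_i\Big\|\ge\mathbf E\max_i|\xi_i|\,\|y_i\|\ge c\sqrt{\log(k+1)}\,\|y_k\|.$$

We need two published results.

**Proposition 1** (Dvoretzky [3]). *If $Z$ is an infinite-dimensional Banach space and $N\ge1$, there is a linear $E:\mathbb R^N\to Z$ with $|b|\le\|Eb\|\le2|b|$.*

**Proposition 2** (Pietsch, see [12]; Tomczak-Jaegermann [11]). *For every linear $G:\mathbb R^n\to Y$ there is a positive semidefinite matrix $\Gamma$ with $\|Gz\|\le|\Gamma z|$ for all $z$ and $\|\Gamma\|_{HS}\le2C_{2,n}(Y)\ell(G)$.*

Indeed, Pietsch's domination theorem gives such a $\Gamma$ with $\|\Gamma\|_{HS}$ equal to the 2-summing norm of $G$. By [11], this norm is at most twice its version computed with $n$ vectors. That version is at most $C_{2,n}(Y)\ell(G)$.

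## 3. Least squares methods: Lower bounds

We construct a problem in which an accurate linear method must halve the data, so that $TG$ is close to $\frac12I$. A penalty can do this, but an orthogonal projection cannot. The failure of cotype 2 turns this defect into a large error.

A subspace $F\subset Y^*$ is *norming* if $\|y\|=\sup\{f(y):f\in F,\ \|f\|\le1\}$ for all $y$. In this section $F=Y^*$ and $Y'=Y$ would suffice. The general form of the next lemma is needed in Section 5.

**Lemma 1.** *Let $F$ be norming, let $Y'\subset Y$ be a closed infinite-dimensional subspace, and let $n\ge1$. There are $N\le n$, operators $U,E:\mathbb R^N\to Y'$, operators $v,w:Y\to\mathbb R^N$ with components in $F$, and a positive definite diagonal matrix $W$, such that:*

1. *$\omega:=\operatorname{tr}W\ge\frac12C_{2,n}(Y')$, $\ \ell(U)\le1$ and $\|E\|\le2$;*
2. *$vU=W$, $\ vE=0$, $\ wU=0$ and $wE=W^{1/2}$;*
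3. *$\|vG\|_{HS}\le\|G\|$ and $\|wG\|_{tr}\le3\sqrt\omega\,\ell(G)$ for every $G:\mathbb R^N\to Y$.*

*Proof.* Choose $y_1,\dots,y_n\in Y'$ with
$$\mathbf E\Big\|\sum\xi_iy_i\Big\|^2=1,\qquad \sigma:=\Big(\sum\|y_i\|^2\Big)^{1/2}\ge\tfrac34C_{2,n}(Y').$$
Choose $f_i\in F$ with $\|f_i\|\le1$ and $f_i(y_i)\ge\frac23\|y_i\|$. Put
$$U_0a=\sum a_iy_i,\qquad v_0y=\big(\sigma^{-1}\|y_i\|f_i(y)\big)_{i\le n}.$$
Then $\operatorname{tr}(v_0U_0)\ge\frac23\sigma$ and
$$\|v_0G\|_{HS}^2=\sigma^{-2}\sum\|y_i\|^2|G^*f_i|^2\le\|G\|^2.$$
Take a singular value decomposition $v_0U_0=O_1WO_2^*$, with isometries $O_1,O_2:\mathbb R^N\to\mathbb R^n$ and $W$ positive definite. Set $U=U_0O_2$ and $v=O_1^*v_0$. Then $vU=W$ and $\omega=\|v_0U_0\|_{tr}\ge\frac23\sigma$, and the bounds on $U$ and $v$ hold.

Next we use Mazur's device for finding an almost orthogonal subspace. Choose finitely many $g_j$ in the unit ball of $F$ with $\max_j|g_j(y)|\ge\frac23\|y\|$ on $\operatorname{ran}U$. Apply Proposition 1 in $Y'\cap\ker v\cap\bigcap_j\ker g_j$ to obtain $E$. For $y=Ua+Eb$ we have $\|Ua\|\le\frac32\|y\|$, hence $|b|\le\frac52\|y\|$. In particular the sum $Y_0=\operatorname{ran}U\oplus\operatorname{ran}E$ is direct.

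Choose finitely many $h_j$ in the unit ball of $F$ such that the seminorm $q(y)=\max_j|h_j(y)|$ is at least $\frac56\|y\|$ on $Y_0$. Then $|b|\le3q(Ua+Eb)$. On the operators $G=UG_a+EG_b$ with values in $Y_0$ define $\Phi(G)=\operatorname{tr}(W^{1/2}G_b)$. Since $\|G_b\|_{HS}^2=\mathbf E|G_b\xi|^2$,
$$|\Phi(G)|\le\sqrt\omega\,\|G_b\|_{HS}\le3\sqrt\omega\,\big(\mathbf E\,q(G\xi)^2\big)^{1/2}.$$
By the Hahn–Banach theorem, $\Phi$ extends to all $G:\mathbb R^N\to Y$ with the last bound preserved.

The extension has the form $\operatorname{tr}(wG)$. The components of $w$ vanish on $\bigcap_j\ker h_j$, so they belong to $F$. The values of $\Phi$ on operators into $Y_0$ give $wU=0$ and $wE=W^{1/2}$. Finally, maximizing over orthogonal matrices $O$,
$$\|wG\|_{tr}=\max_O\operatorname{tr}(wGO)\le3\sqrt\omega\,\ell(G).\qquad\square$$

With $D=W^{-1/2}$ we define $T_0:Y\to\mathbb R^N$ and $J_0:\mathbb R^N\times\mathbb R^N\to Y'$ by
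$$T_0=W^{-1}(v+w),\qquad J_0(b,g)=U(Db+g)+Eb.$$
Then $J_0$ is injective, and
$$T_0U=I,\qquad T_0J_0(b,g)=2Db+g.\tag{3.1}$$

**Lemma 2.** *The operator $G=\frac12U$ satisfies*
$$\|(I-GT_0)J_0\|+\ell(G)\le2.6.\tag{3.2}$$
*Every linear $G:\mathbb R^N\to Y$ satisfies*
$$\|W(I-2T_0G)\|_{tr}\le\sqrt\omega\,\big(\|(I-GT_0)J_0\|+6\,\ell(G)\big).\tag{3.3}$$

*Proof.* By (3.1), $(I-\frac12UT_0)J_0(b,g)=\frac12Ug+Eb$. So the left side of (3.2) is at most $\sqrt{17}/2+1/2$.

For (3.3) put $R=(I-GT_0)J_0(\cdot,0)=UD+E-2GD$. Then $vRW^{1/2}=W-2vG$. Since $WT_0=v+w$, we obtain
$$W(I-2T_0G)=vRW^{1/2}-2wG.$$
The first term has trace norm at most $\|vR\|_{HS}\|W^{1/2}\|_{HS}\le\sqrt\omega\|R\|$. The second is bounded by Lemma 1. $\square$

**Theorem 1.** *For every infinite-dimensional Banach space $Y$ and every $n$,*
$$\kappa_n(Y)\ge\tfrac1{30}\sqrt{C_{2,n}(Y)}.$$

*Proof.* Apply Lemma 1 with $Y'=Y$ and $F=Y^*$. Let $H=\operatorname{ran}J_0$, normed so that $J_0$ is an isometry. Take $X=\mathbb R^N$, $A=T_0$, the standard basis as design, and $\delta=1$.

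On $V=\operatorname{ran}U$ with $\alpha=1$, the Tikhonov functional at $Ua$ equals $|a-z|^2+|a|^2$. The resulting method is $\frac12U$. By (2.1) and (3.2), $e^{tik}\le3$.

Now let $G$ be the least squares method on any trial space in $Y$. Then $T_0G$ is an orthogonal projection, so $I-2T_0G$ is an orthogonal matrix. The left side of (3.3) therefore equals $\omega$, and (2.1) gives $\sqrt\omega\le7e(G)$. Hence $e^{ls}/e^{tik}\ge\sqrt\omega/21$, and $\omega\ge\frac12C_{2,n}(Y)$. $\square$

*Remark 1.* In $L_p$, $2<p<\infty$, and in $C[0,1]$ the example also defeats every linear method with $GTG=G$. This class includes Petrov–Galerkin schemes with arbitrary test spaces, and weighted least squares.

To see this, take the $y_i$ disjointly supported and of equal norm, with $f_i(y_j)=\|y_i\|\delta_{ij}$. Then $W=(\omega/N)I$, and $\omega$ has the order (2.2). The matrix $T_0G$ is idempotent, so $|\det(I-2T_0G)|=1$. The arithmetic–geometric mean inequality gives $\|I-2T_0G\|_{tr}\ge N$, and again $\sqrt\omega\le7e(G)$.

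## 4. Self-regularization with nested trial spaces: Upper bounds

We now show that Theorem 1 gives the exact order. The trial spaces will be nested, so that only the discretization level depends on $\delta$.

Let $K=TJ:H\to\mathbb R^n$, with Moore–Penrose inverse $K^+$. For $j\in\mathbb Z$ let $Z_j$ be the spectral subspace of $KK^*$ for the interval $[4^j,4^{j+1})$, and let $\Pi_j$ be the orthogonal projection onto $Z_j$. Call a subspace $L$ *graded* if $L=\bigoplus_jL_j$ with $L_j\subset Z_j$, and put
$$d(L)=\sum_j4^{-j}\dim L_j.$$
Write $P_L$ for the orthogonal projection onto $L$. The least squares method on the trial space $K^+L$ is $G_L=JK^+P_L$, and
$$\|K^+P_L\|_{HS}^2\le d(L).\tag{4.1}$$

**Lemma 3.** *Suppose $\beta(G)\le\varepsilon$ and $\|Gz\|\le|\Gamma z|$ for all $z$, where $\Gamma$ is positive semidefinite. Then there is a graded $L$ with*
$$d(L)\le\tfrac43\varepsilon^{-2}\|\Gamma\|_{HS}^2$$
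*such that $\beta(G_{L'})\le6\varepsilon$ for every graded $L'\supset L$.*

*Proof.* Let $\psi_i$ be an orthonormal eigenbasis of $\Gamma$, with eigenvalues $\gamma_i$. Put
$$L_j=\operatorname{span}\{\Pi_j\psi_i:\ 2^j\gamma_i>\varepsilon\}.$$
Then $d(L)\le\sum_i\sum_{j:\,2^j\gamma_i>\varepsilon}4^{-j}\le\frac43\varepsilon^{-2}\sum_i\gamma_i^2$.

Let $\|x\|_H\le1$, $P=P_{L'}$ and $\hat x=K^+PKx$. We have $\sum_j4^{-j}|\Pi_jKx|^2\le4$. The projection $P$ commutes with every $\Pi_j$, and the spaces $K^+Z_j$ are mutually orthogonal. Hence $\|\hat x\|_H\le2$.

The vectors $z_j=2^{-j}(I-P)\Pi_jKx$ satisfy $\sum|z_j|^2\le4$, and
$$J(x-\hat x)=(J-GK)(x-\hat x)+G\sum_j2^jz_j.$$
The first term has norm at most $3\varepsilon$. For the second, note that $z_j\in Z_j\ominus L_j$, so $\langle z_j,\psi_i\rangle=0$ whenever $2^j\gamma_i>\varepsilon$. The Cauchy–Schwarz inequality gives
$$\Big|\Gamma\sum_j2^jz_j\Big|^2=\sum_i\Big(\sum_{j:\,2^j\gamma_i\le\varepsilon}2^j\gamma_i\langle z_j,\psi_i\rangle\Big)^2\le\frac43\varepsilon^2\sum_{i,j}\langle z_j,\psi_i\rangle^2\le\frac{16}3\varepsilon^2.$$
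Since $3+4/\sqrt3<6$, the lemma follows. $\square$

**Theorem 2.** *For every problem as in Section 1 and every design with $n$ elements, there are nested trial spaces $V_0\subset\dots\subset V_m\subset H$, independent of $\delta$, with the following property. For every $\delta>0$ and every linear method $G$, least squares on one of these spaces has error at most $23\sqrt{C_{2,n}(Y)}\,e(G)$.*

*Proof.* Let $h(\varepsilon)$ be the infimum of $\|\Gamma\|_{HS}$ over all pairs $(G,\Gamma)$ satisfying the hypotheses of Lemma 3. This function is nonincreasing.

For each integer $l$ with $h(2^l)<\infty$, choose a pair for $\varepsilon=2^l$ with $\|\Gamma\|_{HS}\le2h(2^l)$. If $h(2^l)=0$, then $\|J\|\le2^l$ and the zero pair qualifies. Let $L(l)$ be the space given by Lemma 3, and put $L^l=\sum_{l'\ge l}L(l')$. These graded spaces are nested, so only finitely many are distinct. Our trial spaces are the $K^+L^l$.

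Lemma 3 and subadditivity of $d$ yield
$$\beta(G_{L^l})\le6\cdot2^l,\qquad d(L^l)\le\frac43\sum_{l'\ge l}4^{1-l'}h(2^l)^2=\Big(\frac83\,2^{-l}h(2^l)\Big)^2.$$

Now fix $\delta$ and $G$. Put $e=e(G)$ and $\theta=\sqrt{2C_{2,n}(Y)}\ge1$, and choose $l$ with $\theta e\le2^l<2\theta e$. By (2.1) and Proposition 2, $h(2^l)\le\theta^2e/\delta$. For $L=L^l$ we have
$$G_L=GP_L+(J-GK)K^+P_L.$$
Together with (4.1), this gives
$$\delta\ell(G_L)\le\delta\ell(G)+\delta\beta(G)\sqrt{d(L)}\le e+\tfrac83\theta e.$$
Thus $e(G_L)\le12\theta e+e+\frac83\theta e\le16\theta e$, and $16\sqrt2<23$. $\square$

Tikhonov regularization is linear. Theorems 1 and 2 and (2.2) therefore settle the first issue.

**Corollary 1.** *For every infinite-dimensional Banach space $Y$ and every $n$,*
$$\tfrac1{30}\sqrt{C_{2,n}(Y)}\le\kappa_n(Y)\le23\sqrt{C_{2,n}(Y)}.$$
*In particular, $\kappa_n(L_p)\asymp_pn^{1/4-1/(2p)}$ for $2<p<\infty$, and $\kappa_n(C[0,1])\asymp(n/\log n)^{1/4}$ for $n\ge2$.*

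*Remark 2.* There is no such loss for deterministic noise $|\xi|\le1$, by the classical argument for spectral cut-off. In that setting every method has error at least
$$\Omega=\sup\{\|x\|:\ \|x\|_H\le1,\ |Kx|\le\delta\}.$$
Take least squares on the right singular vectors of $K$ whose singular values exceed $\delta$. Its bias and its propagated noise both lie in the set defining $\Omega$. Its error is thus at most $2\Omega$, for every $Y$.

## 5. A fixed equation and a single design

The problem in Theorem 1 was built for the purpose. We now show that it can be reproduced inside a given equation by the choice of design alone. We assume:

**(A)** $Y$ is infinite-dimensional, the embedding $J$ is compact with dense range, $A$ is compact, and $\operatorname{ran}A^*$ is norming for $Y$.

The last condition implies that $A$ is injective. For reflexive $Y$ it is equivalent to injectivity. In constructing designs we replace $X$ by the closure of $\operatorname{ran}A$. Then the observation operator of any design with $k$ elements maps $H$ onto $\mathbb R^k$.

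The next lemma is a form of the usual dilation of a contraction to an isometry.

**Lemma 4.** *Let $C$ be a compact operator on an infinite-dimensional Hilbert space $X'$, with values in a Banach space. Let $B:\mathbb R^m\to X'$ be linear, and let $\eta,t>0$ with $t\|B\|\le1$. There is an isometry $\Psi:\mathbb R^m\to X'$ with $\|t^{-1}C\Psi-CB\|\le\eta$.*

*Proof.* A compact operator maps orthonormal sequences to null sequences. So there is an isometry $O:\mathbb R^m\to X'\ominus\operatorname{ran}B$ with $\|CO\|\le t\eta$. Take $\Psi=tB+O(I-t^2B^*B)^{1/2}$. $\square$

**Lemma 5.** *Assume (A), and suppose that $Y$ does not have cotype 2. Let a finite, possibly empty, design and numbers $M,\tau>0$ be given. One can append finitely many elements, whose observation operator has norm at most $\tau$, and find $\delta\in(0,\tau]$ and $\tau'>0$ with the following property.*

*Continue the enlarged design to an orthonormal system such that the observation operator $Y\to\ell_2$ of the remaining elements has norm at most $\tau'$. Then this system satisfies*
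$$e^{tik}(\delta)\le\tau,\qquad e^{ls}(\delta)\ge M\,e^{tik}(\delta).$$

*Proof.* **Step 1: placing the model problem in $H$.** Let $Y'$ be the kernel of the observation operator of the given design. It has finite codimension, so it does not have cotype 2. Apply Lemma 1 with $F=\operatorname{ran}A^*$, taking $n$ so large that $\sqrt\omega\ge24M$. Fix $\eta>0$ with
$$\eta\,(1+\sqrt\omega\,\|T_0\|)\le\sqrt\omega/10.\tag{5.1}$$
Step 4 requires a further upper bound on $\eta$, which depends only on the operators from Lemma 1.

The space $H'=H\cap Y'$ is dense in $Y'$. Approximate $J_0$ by an operator into $H'$, and apply Lemma 4 with $C=J|_{H'}$. This gives $\rho\le\tau/3$ and an isometry $I_0:\mathbb R^{2N}\to H'$ with $\|\rho^{-1}JI_0-J_0\|\le\eta$.

Multiplying the norm of $H$ by $\rho$ and dividing the noise level by $\rho$ divides all errors by $\rho$. After this normalization we have an isometry, again called $I_0$, with
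$$\|JI_0-J_0\|\le\eta.\tag{5.2}$$
It suffices to achieve $e^{tik}\le3$ and $e^{ls}\ge\sqrt\omega/8$ at an arbitrarily small noise level. Put $H_0=\operatorname{ran}I_0$.

**Step 2: observing the rest of $H$.** The set
$$\mathcal C=\{x\in H'\ominus H_0:\ \|x\|_H\le1,\ \|x\|\ge\eta\}$$
is compact in $Y$. Let $X_1$ be the orthogonal complement of the given design elements and of $AH_0$. For $x\in\mathcal C$, the vector $Ax$ is orthogonal to the given design and does not lie in $AH_0$. So its projection onto $X_1$ is nonzero.

By compactness there is $B:\mathbb R^m\to X_1$ such that $|B^*Ax|$ is bounded away from zero on $\mathcal C$. Apply Lemma 4 to $C=A^*|_{X_1}$, with small $t$ and small tolerance. We obtain $m$ new design elements in $X_1$, whose observation operator has norm at most $\tau/2$ and vanishes nowhere on $\mathcal C$.

Let $T_1$ be the observation operator of all $k$ elements now present. It vanishes on $H_0$. Decompose orthogonally
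$$H=H_1\oplus H_0\oplus H_2,\qquad H_0\oplus H_2=H\cap\ker T_1.$$
Then $T_1:H_1\to\mathbb R^k$ is bijective, and
$$\|x\|\le\eta\|x\|_H\qquad(x\in H_2).\tag{5.3}$$

**Step 3: observing the model problem.** Write $T_0=B_0^*A$ with $B_0:\mathbb R^N\to X$. Let $B_1$ be the component of $B_0$ orthogonal to the first $k$ design elements. Then $B_1^*A=T_0+\Lambda T_1$ for some matrix $\Lambda$.

For small $\delta$, apply Lemma 4 to $B_1$ and to $A^*$ on the orthogonal complement of these $k$ elements, with $t$ and the tolerance both equal to $\delta$. This gives $N$ more design elements. Their observation operator has norm $O(\delta)$, hence at most $\tau/2$ for small $\delta$. Put $\tau'=\delta^2$.

Divide the data by $\delta$. They become $Sx+\xi$, where $S$ has three blocks:
$$S_1=\delta^{-1}T_1,\qquad S_0=T_0+\Lambda T_1+O(\delta),\qquad S_2=O(\delta).\tag{5.4}$$
The block $S_2$ belongs to the continuation. Here and below, the $O(\delta)$ terms are in operator norm. Their constants do not depend on $\delta$, the continuation, the segment used, or the least squares trial space.

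**Step 4: Tikhonov regularization.** Use the first $k+N$ observations, $\alpha=\delta^2$, and
$$V=H_1\oplus I_0(\{0\}\times\mathbb R^N).$$
Write the true solution as $x=x_1+x'$, with $x_1\in H_1$ and $x'\in H_0\oplus H_2$. Write a trial element as $x_1+\delta h+I_0(0,a)$, with $h\in H_1$. Put $\tilde U=JI_0(0,\cdot)$.

Divided by $\delta^2$, the Tikhonov functional is quadratic in $(h,a)$. Its quadratic part does not depend on $(x,\xi)$, and its linear part depends linearly on $(x,\xi)$. By (5.4), both parts converge in norm, as $\delta\to0$, to those of
$$|T_1h-\xi_1|^2+|T_0\tilde Ua-T_0x'-\xi_0|^2+|a|^2.$$
The limiting quadratic part is positive definite. So the minimizer converges in norm as a linear function of $(x,\xi)$. The error vector therefore tends, in the same sense, to
$$x'-\tilde G(T_0x'+\xi_0),\qquad \tilde G=\tilde U\big(I+(T_0\tilde U)^*T_0\tilde U\big)^{-1}(T_0\tilde U)^*.$$

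By (3.1) and (5.2), $\tilde G=\frac12U+O(\eta)$. If $\|x\|_H\le1$, then (5.2) and (5.3) show that $x'$ is within $2\eta$ of $J_0(b,g)$ for some $(b,g)$ with $|b|^2+|g|^2\le1$. By (3.2), the limiting error is at most $2.6+O(\eta)$, with a constant depending only on the operators from Lemma 1. Choose $\eta$ so that this is below $3$. Then $e^{tik}\le3$ for small $\delta$.

**Step 5: least squares.** Let $G$ be a least squares method using the first $n'$ normalized observations. Suppose that its error satisfies $e\le\sqrt\omega/8$.

If $n'\le k$, the observations vanish on $H_0$. By (5.1), (5.2) and Lemma 1,
$$e\ge\|J_0\|-\eta\ge\|vJ_0(\cdot,0)\|_{HS}-\eta=\sqrt\omega-\eta>\sqrt\omega/8,$$
a contradiction.

So let $n'>k$. Write $G=(G_1,G_0,G_2)$ according to (5.4), extending it by zero on unused coordinates. We have $\|G\|\le\ell(G)\le e$. The bias bound on $H_1$ shows that $\delta^{-1}G_1T_1$ is bounded on $H_1$. Hence $G_1=O(\delta)$.

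Let $P$ be the matrix $SG$ with its unused rows replaced by zero. It is an orthogonal projection. Let $Q$ be the projection of $\mathbb R^N$ onto the coordinates of block $0$ that are used. The blocks of $P$ satisfy
$$P_{01}=QS_0G_1=O(\delta),\qquad P_{20}=O(\delta),\qquad \|P_{10}\|=\delta^{-1}\|T_1G_0\|\le1.$$
The last relation and (5.4) give $P_{00}=QT_0G_0+O(\delta)$. From $P=P^*=P^2$ and the first two relations we get
$$(I-2P_{00})^2=I-4\big(P_{01}P_{01}^*+P_{20}^*P_{20}\big)=I+O(\delta^2).$$

The map $R\mapsto QRQ+(I-Q)R(I-Q)$ does not increase the trace norm. Moreover, $Q$ commutes with the diagonal matrix $W$, and $G_0=G_0Q$. Since $P_{00}$ is symmetric, it follows that
$$\|W(I-2T_0G_0)\|_{tr}\ge\|W(I-2P_{00})\|_{tr}-O(\delta)\ge\omega-O(\delta).\tag{5.5}$$

On $H_0$ we have $GS=G_0T_0+O(\delta)$. The bias bound and (5.2) therefore give
$$\|(I-G_0T_0)J_0\|\le e+\eta(1+e\|T_0\|)+O(\delta).$$
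Also $\ell(G_0)\le e$. Inserting these bounds and (5.5) into (3.3), and using (5.1), we arrive at
$$\sqrt\omega\le7e+\tfrac1{10}\sqrt\omega+O(\delta)\le\tfrac{39}{40}\sqrt\omega+O(\delta).$$
This is false for small $\delta$. Thus $e^{ls}\ge\sqrt\omega/8$. $\square$

A gliding hump argument now settles the second issue.

**Theorem 3.** *Fix an equation satisfying (A).*

1. *If $Y$ has cotype 2, then $e^{ls}(\delta)\le23\sqrt{C_2(Y)}\,e^{tik}(\delta)$ for every design and every $\delta>0$.*
2. *Otherwise there is a single orthonormal system $\varphi_1,\varphi_2,\dots$ in $X$ for which*
$$\lim_{\delta\to0}e^{tik}(\delta)=0\qquad\text{and}\qquad\limsup_{\delta\to0}\frac{e^{ls}(\delta)}{e^{tik}(\delta)}=\infty.$$

*Proof.* The first assertion follows from Theorem 2, applied to each initial segment.

For the second, start with the empty design and apply Lemma 5 repeatedly. At stage $r$ take $M=r$ and
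$$\tau_r=2^{-r}\min\{1,\tau_1',\dots,\tau_{r-1}'\}.$$
The elements appended after stage $r$ have an observation operator of norm at most $\sum_{s>r}\tau_s\le\tau_r'$. So the resulting system satisfies
$$e^{tik}(\delta_r)\le\tau_r,\qquad e^{ls}(\delta_r)\ge r\,e^{tik}(\delta_r),\qquad \delta_r\to0.$$
By (2.1), $e^{tik}(\delta)\le2\tau_r$ for all $\delta\le\delta_r$. $\square$

## 6. Application to Abel's equation

Let $X=L_2(0,1)$ and
$$Ax(t)=\frac1{\sqrt\pi}\int_t^1\frac{x(s)}{\sqrt{s-t}}\,ds.$$
As in [7, Section 7], take $H=\operatorname{ran}A^*A$ with $\|A^*Ag\|_H=\|g\|_{L_2}$.

**Corollary 2.** *Let $Y=L_p(0,1)$, $1<p<\infty$. Then $e^{ls}(\delta)=O(e^{tik}(\delta))$ as $\delta\to0$ holds for every orthonormal system if and only if $p\le2$. It also fails for some orthonormal system when $Y=C[0,1]$ and $H$ is the Sobolev space $H^1(0,1)$.*

*Proof.* By Young's inequality, $A:L_p\to L_2$ and $A^*:L_2\to L_p$ are bounded for $1<p<\infty$. For $p\le2$, Theorem 2 applies.

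For $p>2$ we verify (A). Since $A$ is compact on $L_2$, both $A:L_p\to L_2$ and the embedding of $H$ are compact. The operator $A$ is injective on $L_1$, and $A^*$ is injective on $L_2$. So no nonzero element of $L_{p'}$ annihilates $H$, and $H$ is dense in $L_p$. The range of $A^*$ is dense in $L_2$, hence in $L_{p'}$ and in $L_1$. It is therefore norming for $L_p$ and for $C[0,1]$.

Finally, $H^1(0,1)$ is compactly and densely embedded in $C[0,1]$. Theorem 3 and (2.2) complete the proof. $\square$

The histogram design of [7, Section 7] violates the Bernstein condition imposed there. Nevertheless, for the $L_2$ error, Theorem 2 shows that suitable trial spaces attain whatever order Tikhonov regularization attains from these data.

## 7. Concluding discussion

For a Hilbert ball of solutions, a penalty can be indispensable under white noise, but not under bounded deterministic noise. Under assumption (A), whether this happens on some design depends only on the error space. The operator and the smoothness class play no part.

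The results have limits. The trial spaces in Theorem 2 depend on $A$, $H$, $Y$ and the design, and the level is chosen a priori. The comparison is with linear methods only. The design in Theorem 3 is specially constructed, and the loss is established along a sequence of noise levels. We do not claim that this design permits the best accuracy available from complete data.

Theorem 3 concerns least squares. For schemes with arbitrary test spaces we have only Remark 1. It remains open which Banach space invariant governs their loss in general.
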